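# A SHORT PROOF OF MAXIMALITY FOR A FAMILY OF STAIRCASE DUAL-FEASIBLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rietz, Alves and Valério de Carvalho introduced a family of staircase functions with integer parameters $\alpha\ge1$ and $\beta\ge2$. Their main theorem states that all these functions are maximal dual-feasible. We give a short proof of this theorem from the definitions. The staircase underlying their formula takes its $k$-th step at a point of the form $k+r\lceil k/\beta\rceil$, so its superadditivity follows from the inequality $\lceil u+v\rceil\le\lceil u\rceil+\lceil v\rceil$. The proof also covers $(\alpha,\beta)=(1,2)$, where an estimate in the original argument fails.

**Keywords:** Dual-feasible functions, staircase functions, superadditivity, integer programming.

## 1. INTRODUCTION

We call $f:[0,1]\to[0,1]$ a *dual-feasible function* (DFF) when every finite list $x_1,\dots,x_n\ge0$ satisfies

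$$\sum_{i=1}^n x_i\le1\quad\Longrightarrow\quad\sum_{i=1}^n f(x_i)\le1 .$$

It is *maximal* (an MDFF) when the only DFF $h$ with $h\ge f$ is $f$ itself. Such functions provide lower bounds for bin packing and valid inequalities for integer programs; see [Clautiaux *et al.*, 2010] and [Alves *et al.*, 2016]. A function $g$ is *superadditive* if $g(x+y)\ge g(x)+g(y)$ whenever all three terms are defined, and *subadditive* if the reverse inequality holds.

Starting from dual solutions of the cutting stock problem, [Rietz *et al.*, 2011] arrived at a two-parameter family of staircase MDFFs. Their proof, the only one we know for this family, compares each function with an MDFF from [Burdett and Johnson, 1977]. It then checks superadditivity below $1/2$ by a case analysis on remainders, and concludes with a lemma of [Rietz *et al.*, 2010].

In this note we work with the positions of the steps. These have a much simpler formula than the values of the function, and that formula is visibly subadditive. Neither the comparison function nor the analysis of remainders is then needed.

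Two general ideas are borrowed, although no earlier result is assumed. Passing from a monotone function to its generalized inverse is a standard device, used for instance in network calculus [Liebeherr, 2017], [Le Boudec, 2018]. Turning a superadditive DFF into an MDFF by imposing symmetry about $1/2$ is described in [Clautiaux *et al.*, 2010], and Step 3 below is a proof of that known fact. What we add is the use of the step positions to obtain both superadditivity and the required bound at $x=1$.

## 2. MAXIMALITY FROM THE POSITIONS OF THE STEPS

For integers $\gamma\ge\beta\ge1$ and real $y\ge0$, write

$$G(y):=\beta\lfloor y/\gamma\rfloor+\max\{0,\ (\lfloor y\rfloor \bmod\gamma)+\beta-\gamma\}. \tag{1}$$

On $[0,1/2)$, each function of the family is a rescaled copy of such a $G$. A small case shows how the proof works.

*Example:* For $\beta=2$ and $\gamma=3$, the values of $G$ at $0,1,\dots,8$ are $0,0,1,2,2,3,4,4,5$. The steps lie at $2,3,5,6,8,\dots$, the $k$-th one at $k+\lceil k/2\rceil$. An item of value $k$ therefore has size at least $k+\lceil k/2\rceil$, and items of total value at least $5$ have total size at least $5+\lceil5/2\rceil=8$. A bin of size $7$ thus holds value at most $4$, so $G(7x)/4$ is a DFF. Making it symmetric gives the case $\alpha=2$, $\beta=2$ of the following statement.

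<u>*Assertion 1*</u> [Rietz *et al.*, 2011]: For integers $\alpha\ge1$ and $\beta\ge2$, put

$$r:=\lceil\alpha(\beta-1)/2\rceil,\qquad\gamma:=\beta+r,\qquad\delta:=(\alpha+2)(r+1)-1 .$$

With $G$ as in (1), the function

$$f(x):=\begin{cases}G(\delta x)/(\alpha\beta)&\text{if }0\le x<1/2,\\ 1/2&\text{if }x=1/2,\\ 1-f(1-x)&\text{if }1/2<x\le1\end{cases} \tag{2}$$

is a staircase MDFF.

*Proof:* Since $G(y)$ depends only on $\lfloor y\rfloor$, the function $f$ is a staircase. Define

$$g(x):=\frac{G(\delta x)}{\alpha\beta}\quad(0\le x\le1),\qquad t(k):=k+r\lceil k/\beta\rceil\quad(k=0,1,2,\dots).$$

**Step 1: superadditivity.** For integers $q\ge0$ and $0\le s\le\gamma$, formula (1) gives $G(q\gamma+s)=q\beta+\max\{0,s-r\}$. So $G$ starts at $0$ and rises by unit steps, exactly at the points $q\gamma+r+j=t(q\beta+j)$ with $1\le j\le\beta$. Thus, for every real $y\ge0$ and integer $k\ge0$,

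$$G(y)\ge k\iff y\ge t(k). \tag{3}$$

The function $t$ is subadditive because the ceiling is. Hence

$$t\big(G(y)+G(z)\big)\le t(G(y))+t(G(z))\le y+z,$$

and (3) gives $G(y+z)\ge G(y)+G(z)$. So $g$ is nonnegative, nondecreasing and superadditive.

**Step 2: the bound $g(1)\le1$.** We have

$$t(\alpha\beta+1)-\delta=\alpha\beta+1+(\alpha+1)r-\delta=\alpha(\beta-1)-r=\lfloor\alpha(\beta-1)/2\rfloor .$$

If $(\alpha,\beta)\ne(1,2)$, this is positive, so (3) gives $G(\delta)\le\alpha\beta$, that is, $g(1)\le1$.

If $(\alpha,\beta)=(1,2)$, then $\delta=5$, $t(1)=2$ and $t(2)=3$, so $f(x)=\frac12\lfloor5x/2\rfloor$ for $x<1/2$. In this case we take $g(x):=\frac12\lfloor5x/2\rfloor$ on $[0,1]$ instead. This function is also nonnegative, nondecreasing and superadditive, and $g(1)=1$.

**Step 3: symmetry.** We have $f=g$ on $[0,1/2)$, and for all $x\in[0,1]$,

$$g(x)+g(1-x)\le g(1)\le1=f(x)+f(1-x).$$

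Hence $f\ge g\ge0$ on $[0,1]$, and $f\le1$ by symmetry.

Let $x_1\ge\dots\ge x_n\ge0$, with $n\ge2$, have sum at most $1$. If $x_2=1/2$, the list is $1/2,1/2,0,\dots,0$, and $\sum_i f(x_i)=1$. Otherwise $x_2<1/2$, and

$$\sum_{i\ge2}f(x_i)=\sum_{i\ge2}g(x_i)\le g(1-x_1)\le f(1-x_1)=1-f(x_1).$$

So $f$ is a DFF. Any DFF $h\ge f$ satisfies $h(x)\le1-h(1-x)\le1-f(1-x)=f(x)$, so $f$ is maximal. ∎

## 3. COMPARISON WITH EARLIER ARGUMENTS

The proof above differs from that of [Rietz *et al.*, 2011] in three places.

- **Superadditivity.** The original proof expands $f(x_1+x_2)-f(x_1)-f(x_2)$ into three floors and three maxima. It then separates cases according to which maxima vanish and whether the sum of two remainders reaches $\gamma$. Here (3) and one chain of two inequalities replace this computation.

- **Outside results.** The original proof needs Lemma 3 of [Rietz *et al.*, 2010] and the maximality of the Burdett–Johnson function
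$$f_{BJ,1}(x;C)=\frac1{\lfloor C\rfloor}\left(\lfloor Cx\rfloor+\max\left\{0,\frac{\mathsf{frac}(Cx)-\mathsf{frac}(C)}{1-\mathsf{frac}(C)}\right\}\right),$$
both of which are proved elsewhere. Section 2 uses only the definitions.

- **The comparison estimate.** The original proof uses $f(x)\le f_{BJ,1}(x;\delta/\gamma)$ for $x<1/2$. For $(\alpha,\beta)=(1,2)$ this is false, since $f(2/5)=1/2$ and $f_{BJ,1}(2/5;5/3)=0$. Step 2 replaces the estimate and shows that the assertion itself remains true for this pair.

The superadditivity of $G$ is not a new fact in substance. Indeed, $G$ is the integer part of a rescaled mixed-integer rounding function of the Burdett–Johnson type. One could deduce it from the superadditivity of that function, but the work would then lie in the cited result. Subadditive functions also generate MDFFs in [Köppe and Wang, 2017], where they are subtracted from a linear function rather than inverted.

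It is remarked in [Rietz *et al.*, 2011] that $\gamma$ and $\delta$ can be varied, but no range is given. Steps 1 and 3 use only $r=\gamma-\beta\ge0$ and $g(1)\le1$, and by (3) the latter means $\delta<t(\alpha\beta+1)$. Hence (2) is an MDFF for all integers $\alpha\ge1$ and $\gamma\ge\beta\ge1$ and every real $\delta$ with

$$0<\delta<(\alpha+1)\gamma-\beta+1. \tag{4}$$

For example, $\beta=\gamma=1$, $\delta=C\ge1$ and $\alpha=\lfloor C\rfloor$ give the function $f_{CCM,1}$ of [Carlier *et al.*, 2007]. Condition (4) is sufficient but not necessary, as $(\alpha,\beta,\gamma,\delta)=(1,2,3,5)$ shows.

## 4. CONCLUSIONS

We proved the theorem of Rietz, Alves and Valério de Carvalho for all integers $\alpha\ge1$ and $\beta\ge2$, directly from the definitions. The steps of $G$ lie at subadditive positions. Apart from one elementary case, the values of $\gamma$ and $\delta$ enter the proof only by placing step number $\alpha\beta+1$ beyond $\delta$. The same observation gives the explicit range (4) of admissible parameters.
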